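# An interior point cutting plane method whose complexity depends on the flat dimension of its second-order cone cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We seek a point of a convex set that lies in the unit ball of $\mathbb R^m$ and contains a ball of radius $\varepsilon$, using an oracle that returns central second-order cone cuts. We describe the shape of a cut by its flat dimension and its opening. Let $h\le m$ and $\nu\le1$ be the largest values of these two numbers over the cuts received. Three complexity results are proved. The analytic center cutting plane method of Oskoorouchi and Goffin, unchanged, stops after $O(h\nu\varepsilon^{-2}\log(1+\nu/\varepsilon^2)+\log(1/\varepsilon))$ cuts. A variant based on a lifted analytic center stops after $O(h\log(1+\nu/(h\varepsilon^2)))$ cuts and polynomially many Newton steps. For every cone with $h\ge2$ and every $\varepsilon\le\sqrt\nu/28$, the latter number of cuts is of optimal order, even among randomized methods, when the cuts are rotated copies of that cone.

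**Keywords:** cutting plane algorithm, analytic center, second-order cone, oracle complexity

## 1 Introduction

A convex set with very many constraints is often accessible only through an oracle, which either accepts a test point or returns an inequality that cuts it off. A cutting plane method collects these inequalities into a *set of localization* and picks its next test point there. The analytic center cutting plane method (ACCPM) picks the minimizer of the logarithmic barrier of this set. Throughout, the target set $\mathcal F^*$ lies in the unit ball of $\mathbb R^m$ and contains a ball of radius $\varepsilon$.

The ACCPM with linear cuts was analyzed by Nesterov [13] and by Goffin, Luo and Ye [7], with bounds polynomial in $m$ and $1/\varepsilon$. Atkinson and Vaidya [2] obtained a polynomial method by dropping cuts, and Vaidya's volumetric method [20] needs $O(m\log(m/\varepsilon))$ cuts. The optimal order for linear cuts is
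$$1+m\log\Big(1+\frac1{m\varepsilon^2}\Big);\tag{1}$$
see Obozov and Gasnikov [15], and [12, 4] for the underlying lower bounds. Gladin [6] adapts the working dimension of a cutting plane method to the subspace that the observed gradients approximately span.

The ACCPM was extended to quadratic cuts by Luo and Sun [9], and to semidefinite and second-order cone cuts (SOCCs) by Oskoorouchi and Goffin [16, 17]. Theorem 16 of [17] states a bound of $O(m/(\varepsilon^2\mu))$ central SOCCs, where $\mu\le1$ is a condition number. What its proof establishes for the number $k$ of cuts is
$$\varepsilon^2\mu\le\frac{5m}k\log\Big(1+\frac k{4m}\Big),\tag{2}$$
which gives that bound up to a logarithmic factor. Oskoorouchi and Mitchell [18] treated multiple SOCCs, and Basescu and Mitchell [3] treated more general conic cuts. Mitchell and Basescu [10] removed the condition number by modifying the cuts. None of these bounds is better than (1), which one can reach by relaxing each cone to a half-space. Yet a cone carries more information than a half-space. For example, gradient steps converge at a dimension-free linear rate under conditions that confine the solution to a circular cone at each step [8].

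In this paper we determine how much a central SOCC is worth. Its *flat dimension* $h$ is, roughly, the number of principal directions in which the cone has slope at most $1/\sqrt h$. Its *opening* $\nu$ is small when the cone is narrow in some direction. A half-space has $h=m$ and $\nu=1$. The flat directions may change arbitrarily from one cut to the next.

Let $h$ and $\nu$ be the largest values over the cuts received. We first show that, for the algorithm of [17], inequality (2) holds with $h$ in place of $m$ and $1/\nu$ in place of $\mu$, up to absolute constants, once $k\ge\log(1/\varepsilon)$ (Theorem 14). Our main result (Theorem 16) is that a modified method stops after
$$O\Big(h\log\Big(1+\frac{\nu}{h\varepsilon^2}\Big)\Big)\tag{3}$$
central cuts, without knowing $h$, $\nu$ or $\varepsilon$ in advance. This order never exceeds (1). If the cut matrices have $m-j$ independent columns and condition number at most $\kappa$, it is $O((j+\kappa^2)\log(2/\varepsilon))$ in every dimension. We prove a matching lower bound for each individual cone with $h\ge2$, provided $\varepsilon\le\sqrt\nu/28$ (Theorem 18). We also obtain a bound for noncentral cuts (Corollary 17). The modified method has more expensive iterations: we prove a polynomial bound on its Newton steps per central cut, whereas [17] gives $O(1)$ for the original method.

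The modified method builds on the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19]. It adds a proximal term, as in [13], and its subproblem resembles that of confidence-weighted learning [5]. The weights we use to aggregate cuts are accuracy certificates in the sense of [11]. The new step is to use the aggregated cones to rescale the proximal term, at a cost governed by $h$ instead of $m$.

Section 2 introduces the shape parameters of a cut. Section 3 defines the potential functions and centers. Section 4 states the two algorithms and analyzes one iteration of the modified method. Section 5 proves the upper and lower bounds.

## 2 Second-order cone cuts: definitions and properties

Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the Löwner order. We write $\mathcal B(y,r)$ for a closed ball and $\mathcal B=\mathcal B(0,1)$. For $p\ge2$ let
$$\mathcal S_p=\{s=(\sigma_0;\bar\sigma)\in\mathbb R^p:\sigma_0\ge\|\bar\sigma\|\},\qquad \det s=\sigma_0^2-\|\bar\sigma\|^2 .$$
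On the interior $\mathcal S_p^\circ$, the function $-\log\det s$ is a self-concordant barrier with parameter $2$. Its Hessian is at least $2(\sigma_0+\|\bar\sigma\|)^{-2}I$; see [1] or [17, Section 2].

**Definition 1** *A SOCC at $\bar y$ is a set $K=\{y:c-A^Ty\in\mathcal S_p\}$ such that $c-A^Ty\in\mathcal S_p^\circ$ for some $y$, but not for $y=\bar y$. It is central if $c=A^T\bar y$.*

For a central cut, the strict feasibility required here says that its condition number in [17, Assumption 3] is positive. We need no lower bound on that number.

**Lemma 2** *For a central SOCC there are a unit vector $b$, a symmetric matrix $D\succeq0$ with $Db=0$, and a number $\mu_0>0$ such that, with*
$$t(y)=b^T(y-\bar y),\qquad s(y)=(t(y);D(y-\bar y)),$$
*we have $K=\{y:s(y)\in\mathcal S_{m+1}\}$ and $\det(A^T(\bar y-y))=\mu_0\det s(y)$.*

**Proof.** Write $A=[a\;\;\bar A]$ and $W=aa^T-\bar A\bar A^T$, so that $\det(-A^Tx)=x^TWx$. The matrix $W$ has at most one positive eigenvalue, and by strict feasibility it has one. Call it $\mu_0$, with unit eigenvector $b$. Then $W=\mu_0(bb^T-D^2)$ with $D$ as stated.

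The set $\{x:x^TWx>0\}$ is the disjoint union of the two open convex sets $\{x:\pm A^Tx\in\mathcal S_p^\circ\}$. It is also the disjoint union of the two open convex sets $\{x:\|Dx\|<\pm b^Tx\}$. Both pairs are its connected components. Choose the sign of $b$ accordingly and take closures. ■

We always write central cuts in this normal form. Doing so changes the barrier only by a constant.

**Definition 3** *Let $0=d_1\le\dots\le d_m$ be the eigenvalues of $D$, with $b$ as the first vector of an orthonormal eigenbasis. The flat dimension and the opening of the cut are*
$$h=\max\{j:jd_j^2\le1\},\qquad \nu=1/\max\{1,d_m^2\}.$$

A circular cone of half-angle $\alpha$ has $h=\min\{m,\max\{1,\lfloor\tan^2\alpha\rfloor\}\}$. If $A$ has rank $p$ and condition number $\kappa$, then $W$ has rank $p$, and the moduli of its nonzero eigenvalues differ by a factor of at most $\kappa^2$. Hence
$$m-p+1\le h\le\max\{m-p+1,\kappa^2\}.\tag{4}$$

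**Lemma 4** *Let $K$ be a central SOCC with flat dimension at most $h$, where $h\le m$ is an integer, and opening at most $\nu$.*

1. *If $\mathcal B(y^*,\varepsilon)\subseteq K$, then $t(y^*)^2\ge\det s(y^*)\ge\varepsilon^2/\nu$.*
2. *The orthogonal projector $\Pi$ onto the last $m-h$ eigenvectors of $D$ satisfies $\Pi b=0$ and $\Pi\preceq2hD^2$.*

**Proof.** Let $x=y^*-\bar y$. Since $y^*-\varepsilon b\in K$, we have $b^Tx\ge\varepsilon+\|Dx\|$, so $\det s(y^*)\ge\varepsilon^2$. If $d_m>0$, let $v\perp b$ be a unit eigenvector for $d_m$. Since $y^*\pm\varepsilon v\in K$,
$$(b^Tx)^2\ge\tfrac12\|D(x+\varepsilon v)\|^2+\tfrac12\|D(x-\varepsilon v)\|^2=\|Dx\|^2+\varepsilon^2d_m^2 .$$
This proves Part 1. For $j>h$ we have $d_j^2\ge d_{h+1}^2>1/(h+1)\ge1/(2h)$, which proves Part 2. ■

The next definition isolates the property of a cut that the modified method uses.

**Definition 5** *Let $\eta:(0,1]\to[1,\infty)$ be nonincreasing. A SOCC $K$ at $\bar y\in\mathcal B$, equipped with a unit vector $b$ and orthogonal projectors $\Pi(\rho)$, has profile $\eta$ if, for all $y\in K\cap\mathcal B$ and $\rho\in(0,1]$, the function $t(y)=b^T(y-\bar y)$ is nonnegative and*
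$$\operatorname{tr}(I-\Pi(\rho))\le\eta(\rho),\qquad \|\Pi(\rho)(y-\bar y)\|\le\sqrt{\eta(\rho)}\,(\rho+t(y)).$$

**Lemma 6** *Let $K$ be a SOCC at $\bar y\in\mathcal B$.*

1. *If $K$ is central with flat dimension at most $h$, it has profile $4\min\{h,\rho^{-2}\}$. Here $b$ is as in Lemma 2, and the projectors are computed from the cut alone.*
2. *Suppose that $\|A\|\le1$, $\|c\|\le1$, and at most $n$ eigenvalues of $AA^T$ are smaller than a given $\omega^2>0$. Then $K$ has profile $n+2+1/(\omega^2\rho)$.*

**Proof.** Let $h'\le h$ be the flat dimension of the central cut. If $\rho^{-2}\le h'$, take $\Pi(\rho)=I$; then $\|y-\bar y\|\le2=\rho\sqrt{\eta(\rho)}$. Otherwise $\eta(\rho)\ge4h'$. Take the projector of Lemma 4 for $h'$, which satisfies $\|\Pi(y-\bar y)\|\le\sqrt{2h'}\,t(y)$ on $K$.

For Part 2, write $c-A^Ty=(\sigma_0(y);\bar\sigma(y))$ and $A=[a\;\;\bar A]$. Choose a unit vector $u$ with $\bar\sigma(\bar y)=\|\bar\sigma(\bar y)\|u$. The affine function $\ell=\sigma_0-u^T\bar\sigma$ is nonnegative on $K$, positive somewhere, and nonpositive at $\bar y$. Put $b=\nabla\ell/\|\nabla\ell\|$. Since $\|\nabla\ell\|\le\sqrt2$, we have $0\le\ell\le\sqrt2\,t$ on $K$.

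Let $E=(I-uu^T)\bar A^T$. For $y\in K\cap\mathcal B$,
$$\|E(y-\bar y)\|^2=\|\bar\sigma\|^2-(u^T\bar\sigma)^2\le\ell(y)\,(\sigma_0+u^T\bar\sigma)\le4t(y)\le(\rho+t(y))^2/\rho .$$
We have $\|Ex\|=\|A^Tx\|$ whenever $x$ is orthogonal to $a$ and $\bar Au$. Thus at most $n+2$ eigenvalues of $E^TE$ are smaller than $\omega^2$. Let $\Pi(\rho)$ project onto the other eigenvectors. ■

## 3 Analytic center

Let $K_i=\{y:s_i(y)\in\mathcal S_{p_i}\}$, $i=1,\dots,k$, be SOCCs at points $y_i\in\mathcal B$. Let $b_i$, $t_i$ and $\Pi_i(\rho)$ be as in Definition 5, and put $s_0(y)=(1;y)$. The set of localization and its barrier are
$$\mathcal F_k=\mathcal B\cap K_1\cap\dots\cap K_k,\qquad F_k(y)=-\sum_{i=0}^k\log\det s_i(y).$$
In this section we assume that $\mathcal F_k$ has an interior point.

### 3.1 Potential functions

For a standard self-concordant function $f$, let $\|v\|_z=(v^T\nabla^2f(z)v)^{1/2}$. Let $\lambda(z)$ be the dual norm of $\nabla f(z)$, that is, the Newton decrement. We use the following facts from [14, Sections 4.1 and 4.2].

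- **(F1)** If $\|v\|_z<1$, then $z+v\in\operatorname{dom}f$. For all $z+v\in\operatorname{dom}f$,
$$f(z+v)\ge f(z)+\nabla f(z)^Tv+\|v\|_z-\log(1+\|v\|_z).$$
- **(F2)** A damped Newton step lowers $f$ by at least $\lambda-\log(1+\lambda)$. If $\lambda(z)\le1/4$, then $f(z)\le\min f+1/25$.
- **(F3)** If $f$ is a barrier with parameter $\vartheta$, then $\nabla f(z)^T(z'-z)\le\vartheta$ for all $z'$ in the closure of its domain.
- **(F4)** If moreover the domain is bounded and $\lambda(z)\le1/4$, then $\|z'-z\|_z\le5\vartheta$ for all such $z'$.

Fact (F4) combines three bounds at the minimizer $z^a$: $\|z-z^a\|_z\le1/3$, $\|\cdot\|_z\le\frac32\|\cdot\|_{z^a}$, and $\|z'-z^a\|_{z^a}\le\vartheta+2\sqrt\vartheta$.

We call $z$ an *approximate center* of $f$ if $\lambda(z)\le1/4$. For $f=F_k$, the decrement is the proximity measure $\|p_s\|_F$ of [17, Section 3.2]. The $\frac14$-approximate analytic centers used there therefore qualify.

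We now lift the set of localization. Let
$$\mathcal L_k=\{(y,B):\ y\in\mathcal F_k,\ B=B^T\succ0,\ \|Bb_i\|\le t_i(y)\ \text{for } i=1,\dots,k\}.$$
The new second-order cone inequalities say that the ellipsoid $y+B\mathcal B$ lies in the half-spaces $t_i\ge0$.

Let $\rho>0$, and let $q$ be a nonnegative quadratic function with Hessian $2G$, where $0\prec G\preceq I$. Define
$$\Theta(B)=\frac{\operatorname{tr}(GB^2)}{\rho^2}-m-2\log\det\frac B\rho,\qquad \Psi(y,B)=\frac{q(y)}{\rho^2}+\Theta(B),\qquad \psi_k(q,\rho)=\inf_{\mathcal L_k}\Psi .$$
The function
$$\Phi_k(y,B)=F_k(y)-\sum_{i=1}^k\log\big(t_i(y)^2-\|Bb_i\|^2\big)$$
is a barrier with parameter $\vartheta=4k+2$. The *lifted analytic center* is the minimizer of the self-concordant function
$$f_k=60\vartheta\,\Psi+\Phi_k .$$
It exists because $\mathcal F_k$ is bounded and $G\succ0$.

**Lemma 7** *An approximate center $z$ of $f_k$ satisfies $\Psi(z)\le\psi_k(q,\rho)+1/20$.*

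**Proof.** Let $z^a$ minimize $f_k$ and put $w=60\vartheta$. For $z'\in\mathcal L_k$, convexity and (F3) give
$$w(\Psi(z^a)-\Psi(z'))\le\nabla\Phi_k(z^a)^T(z'-z^a)\le\vartheta .$$
Since $f_k(z)-f_k(z^a)\le1/25<1-\log2$, fact (F1) gives $\|z-z^a\|_{z^a}<1$. Hence $2z^a-z\in\operatorname{dom}f_k$, and by (F3),
$$\Phi_k(z^a)-\Phi_k(z)\le\nabla\Phi_k(z^a)^T(z^a-z)\le\vartheta .$$
Therefore $w(\Psi(z)-\Psi(z'))\le2\vartheta+1/25\le3\vartheta$. ■

### 3.2 Computing the margin

For $k\ge1$, a *margin certificate* consists of a number $r>0$, a point $\hat y\in\mathcal F_k$, and weights $\xi_i\ge0$ with sum one, such that
$$t_i(\hat y)\ge r\quad(i=1,\dots,k),\qquad \sum_{i=1}^k\xi_it_i(y)\le2r\quad(y\in\mathcal F_k).\tag{5}$$
It can be read off another analytic center.

**Lemma 8** *Let $v=3k+5$ and*
$$g_k(y,r)=F_k(y)-\sum_{i=1}^k\log(t_i(y)-r)-v\log r .$$
*If the Newton decrement of $g_k$ at $(\hat y,r)$ is at most $1/(10v)$, then (5) holds with $\xi_i$ proportional to $1/(t_i(\hat y)-r)$.*

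**Proof.** Put $Z=\sum_i1/(t_i(\hat y)-r)$ and take $y\in\mathcal F_k$. The derivative of $g_k$ at $(\hat y,r)$ along $(y-\hat y,-r)$ equals
$$\nabla F_k(\hat y)^T(y-\hat y)-Z\sum_i\xi_it_i(y)+k+v .$$
The barrier $g_k$ has parameter at most $2v$, so by (F4) this number lies in $[-1,1]$. For $y=\hat y$ it equals $v-Zr$, whence $Zr\ge v-1$. For general $y$, fact (F3) gives
$$Z\sum_i\xi_it_i(y)\le(2k+2)+k+v+1=2(v-1)\le2Zr .\qquad ■$$

## 4 The analytic center cutting plane method

We make two assumptions.

**Assumption 1** *There are $y^*$ and $\varepsilon\in(0,1)$ such that $\mathcal B(y^*,\varepsilon)\subseteq\mathcal F^*\subseteq\mathcal B$.*

**Assumption 2** *At a test point $\bar y$, the oracle either confirms that $\bar y\in\mathcal F^*$ or returns a SOCC at $\bar y$ that contains $\mathcal B(y^*,\varepsilon)$.*

The oracle of [17], whose cuts contain all of $\mathcal F^*$, satisfies Assumption 2. The weaker requirement is useful because a central cut containing $\mathcal F^*$ must be nearly flat when $\bar y$ is close to a smooth part of the boundary.

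The first algorithm is that of [17].

**Algorithm 1** *Set $k=0$.*

**Step 1.** *Compute an approximate center $y_{k+1}$ of $F_k$.*

**Step 2.** *Call the oracle at $y_{k+1}$ and stop if it accepts. Otherwise add the cut $K_{k+1}$, increase $k$ by one, and go to Step 1.*

The second algorithm also keeps every cut. In addition it maintains a scale $\rho$ and a quadratic $q$. It equips each cut with $b_i$ and $\Pi_i(\rho)$ as in Lemma 6.

**Algorithm 2** *Set $k=0$, $\rho=1$ and $q(y)=\|y\|^2$.*

**Step 1.** *Compute an approximate center $(y_{k+1},B)$ of $f_k$ for the current pair $(q,\rho)$.*

**Step 2.** *Call the oracle at $y_{k+1}$ and stop if it accepts. Otherwise add the cut $K_{k+1}$ and increase $k$ by one.*

**Step 3.** *Compute a margin certificate $(r,\hat y,\xi)$ by Lemma 8.*

**Step 4.** *While $r<2\rho$, replace $\rho$ by $\rho/2$ and then replace $q$ by $\frac18q+\frac78\hat q$, where*
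$$\hat q(y)=\Big\|\sum_{i=1}^k\xi_i\Pi_i(\rho)(y-y_i)\Big\|^2 .$$
*Go to Step 1.*

Iteration $k$ is the one that receives $K_k$; the initialization counts as iteration $0$. The next lemma shows that $q$ is small on the set of localization, although $G$ is close to the identity in all but a few directions.

**Lemma 9** *Suppose that $K_1,\dots,K_k$ have profile $\eta$ and that $t_i(y^*)\ge\delta$ for $i\le k$, where $0<\delta\le2$. At the end of iteration $k$, and after each pass of its loop in Step 4,*
$$0\prec G\preceq I,\qquad \operatorname{tr}(I-G)\le2\eta(\rho),\qquad q\le162\,\eta(\rho)\rho^2\ \text{ on }\mathcal F_k,\qquad \rho\ge\delta/8 .$$
*At the end of the iteration there is also $\hat y\in\mathcal F_k$ with $t_i(\hat y)\ge2\rho$ for all $i\le k$.*

**Proof.** The four bounds hold initially and survive the addition of a cut. Consider one pass of the loop, and let $\rho$ be the new scale, so that $r<4\rho$. Taking $y=y^*$ in (5) gives $\delta\le2r<8\rho$. By Definition 5 and (5), for $y\in\mathcal F_k$,
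$$\hat q(y)\le\eta(\rho)\Big(\rho+\sum_i\xi_it_i(y)\Big)^2\le81\eta(\rho)\rho^2 .$$
The new $q$ is therefore at most $\frac18\cdot162\eta(2\rho)(2\rho)^2+81\eta(\rho)\rho^2\le162\eta(\rho)\rho^2$ on $\mathcal F_k$.

The Hessian of $\hat q$ is $2\bar\Pi^2$, where $\bar\Pi=\sum_i\xi_i\Pi_i(\rho)$. Since $0\preceq\bar\Pi\preceq I$, we have $\bar\Pi^2\preceq I$ and $\operatorname{tr}(I-\bar\Pi^2)\le2\operatorname{tr}(I-\bar\Pi)\le2\eta(\rho)$. The bounds on $G$ follow by averaging.

The last claim is the exit condition of the loop. For $k=0$ take $\hat y=0$. ■

At a fixed scale, each cut raises the potential by a constant. This is a proximal counterpart of the volume reduction in [19].

**Lemma 10** *For the pair $(q,\rho)$ used to compute $y_{k+1}$,*
$$\psi_{k+1}(q,\rho)\ge\psi_k(q,\rho)+1/7 .$$

**Proof.** Let $(y,B)$ be the point computed in Step 1, and take any $(y',B')\in\mathcal L_{k+1}$. Put $M=B^2$, $M'=B'^2$ and $\Delta=y'-y$. Write $M=VV^T$ and $M'=V\Sigma^2V^T$ with $\Sigma$ positive diagonal, and let $N=V\Sigma V^T$. Then
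$$2N\preceq M+M',\qquad (\det N)^2=\det M\det M',\qquad x^TNx\le\|Bx\|\,\|B'x\|\ \text{ for all }x.\tag{6}$$
Define
$$y''=\tfrac12(y+y'),\qquad M''=\tfrac34N+\tfrac18(M+M'+\Delta\Delta^T),\qquad B''=(M'')^{1/2}.$$
For $i\le k$, write $t=t_i(y)$ and $t'=t_i(y')$. Then
$$b_i^TM''b_i\le\tfrac34tt'+\tfrac18\big(t^2+t'^2+(t'-t)^2\big)=t_i(y'')^2,$$
so $(y'',B'')\in\mathcal L_k$. Moreover,
$$q(y'')=\tfrac12(q(y)+q(y'))-\tfrac14\Delta^TG\Delta,\qquad \operatorname{tr}(GM'')\le\tfrac12\operatorname{tr}(G(M+M'))+\tfrac18\Delta^TG\Delta .\tag{7}$$

Let $b=b_{k+1}$. The new constraint gives $b^T\Delta\ge\|B'b\|$. By (6), $M''\succeq N$, so $\det M''/\det N$ is at least the largest eigenvalue of $N^{-1}M''$. Thus
$$\frac{\det M''}{\det N}\ge\frac{b^TM''b}{b^TNb}\ge\frac34+\frac{\|Bb\|^2+2\|B'b\|^2}{8\|Bb\|\,\|B'b\|}\ge\frac{3+\sqrt2}4 .$$
Together with (6) and (7), this yields
$$\psi_k\le\Psi(y'',B'')\le\tfrac12\Psi(y,B)+\tfrac12\Psi(y',B')-\log\frac{3+\sqrt2}4 .$$
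By Lemma 7, $\Psi(y',B')\ge\psi_k+2\log\frac{3+\sqrt2}4-\frac1{20}>\psi_k+\frac17$. ■

Halving $\rho$ changes the determinant term of $\Psi$ by $2m\log2$. The next lemma shows that the loss in the optimal value can nevertheless be bounded without reference to $m$.

**Lemma 11** *Let $n\ge1$ and $\rho_j=2^{-j}\rho_0$. Let $q_0,\dots,q_n$ be nonnegative quadratics with Hessians $2G_j$, where $0\prec G_j\preceq I$ and $G_j\succeq G_{j-1}/8$. Suppose that some $\hat y\in\mathcal F_k$ has $t_i(\hat y)\ge2\rho_0$ for all $i\le k$. Then*
$$\psi_k(q_0,\rho_0)\le\psi_k(q_n,\rho_n)+\rho_0^{-2}\max_{\mathcal F_k}q_0+4\sum_{j=1}^n\operatorname{tr}(I-G_j).$$

**Proof.** Let $\Theta_j$ be the function $\Theta$ for $(G_j,\rho_j)$. Take $(y,B_n)\in\mathcal L_k$. For $j=n,\dots,1$ define
$$B_{j-1}=\max\{B_j/2,\ \rho_{j-1}I\},$$
where the maximum is applied to each eigenvalue. We claim that
$$\Theta_{j-1}(B_{j-1})\le\Theta_j(B_j)+4\operatorname{tr}(I-G_j).\tag{8}$$

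Let $u$ be a unit eigenvector of $B_j$ with eigenvalue $\rho_j\sqrt x$. Its eigenvalue for $B_{j-1}$ is $\rho_{j-1}\sqrt z$, where $z=\max\{x/16,1\}$. Put $a=u^TG_{j-1}u$ and $a^+=u^TG_ju$. Both lie in $(0,1]$, and $a\le8a^+$. By summing over an orthonormal eigenbasis, (8) follows from
$$az-1-\log z\le a^+x-1-\log x+4(1-a^+).\tag{9}$$
If $x\le16$, the left side of (9) is nonpositive. The right side equals
$$a^+(x-1-\log x)+(1-a^+)(3-\log x)\ge0 .$$
If $x>16$, then
$$(az-\log z)-(a^+x-\log x)\le\log16-a^+x/2\le3-8a^+\le4(1-a^+).$$
This proves (8).

Now $B_0=\max\{2^{-n}B_n,\rho_0I\}$, so $B_0^2\preceq B_n^2/4+\rho_0^2I$. Hence
$$\|B_0b_i\|\le\tfrac12t_i(y)+\rho_0\le t_i\big(\tfrac12(y+\hat y)\big),$$
and $(\frac12(y+\hat y),B_0)\in\mathcal L_k$. Evaluate the potential for $(q_0,\rho_0)$ at this point, sum (8) over $j$, and use $q_n\ge0$. Taking the infimum over $(y,B_n)$ completes the proof. ■

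## 5 Convergence analysis

Assumptions 1 and 2 are in force. When $K_1,\dots,K_k$ are central and $k\ge1$, we write $h$ and $\nu$ for their largest flat dimension and largest opening. By Lemma 4,
$$4\ge t_i(y^*)^2\ge\det s_i(y^*)\ge\varepsilon^2/\nu\qquad(i=1,\dots,k).\tag{10}$$

### 5.1 The original method

We follow the potential argument of [13, 7, 17]. The improvement comes from (10) and from Lemma 13. In this subsection all cuts are central. Let
$$P_k=\min F_k,\qquad \gamma_k^2=b_k^T\big(\nabla^2F_{k-1}(y_k)\big)^{-1}b_k .$$

**Lemma 12** *In Algorithm 1, $P_k\ge P_{k-1}-\log(5\gamma_k^2)$.*

**Proof.** Let $y$ be interior to $\mathcal F_k$, and let $\zeta$ be the local norm of $y-y_k$ for $F_{k-1}$ at $y_k$. Then $\det s_k(y)\le t_k(y)^2\le\gamma_k^2\zeta^2$. By (F1) and $\lambda(y_k)\le1/4$,
$$F_k(y)\ge P_{k-1}+\tfrac34\zeta-\log(1+\zeta)-2\log\zeta-\log\gamma_k^2 .$$
The inequality $\log x\le\log4+x/4-1$ gives
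$$\log(1+\zeta)+2\log\zeta\le\tfrac34\zeta+3\log4-\tfrac{11}4<\tfrac34\zeta+\log5 .\qquad ■$$

**Lemma 13** *In Algorithm 1,*
$$\sum_{i=1}^k\gamma_i^2\le\frac{85}2\,h\log\Big(1+\frac k{32h}\Big).$$

**Proof.** Let $\Pi_i$ be the projector of rank $m-h$ from Lemma 4, and put
$$H(j)=I+\frac1{16}\sum_{i=1}^j\Big(b_ib_i^T+\frac{\Pi_i}{2h}\Big).$$
The barrier of the unit ball has Hessian at least $2I$. Since $t_i\le2$ on $\mathcal B$, the barrier of $K_i$ has Hessian at least $(b_ib_i^T+D_i^2)/8$ there. Thus $\nabla^2F_{i-1}\succeq2H(i-1)$, and
$$2\gamma_i^2\le b_i^TH(i-1)^{-1}b_i .$$

Extend $H$ to $\tau\in[0,k]$ by linear interpolation, and let $\Lambda(\tau)=1+\tau/(32h)$. Then $H\preceq\Lambda I+X$, where $X\succeq0$ collects the terms $b_ib_i^T$ and has trace $\tau/16=2h(\Lambda-1)$. Consequently
$$\log\det H\le m\log\Lambda+2h(1-1/\Lambda)\le(m+2h)\log\Lambda .\tag{11}$$
We also have $\operatorname{tr}(H\Pi_i)\le(m+h)\Lambda$. From $H^{-1}\succeq2I/\Lambda-H/\Lambda^2$ we obtain
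$$\operatorname{tr}(H^{-1}\Pi_i)\ge(m-3h)/\Lambda .$$

For $i-1<\tau<i$, the identity $\Pi_ib_i=0$ gives $H(\tau)\preceq H(i-1)+I/16\preceq\frac{17}{16}H(i-1)$. Therefore
$$\frac d{d\tau}\log\det H=\frac{b_i^TH^{-1}b_i}{16}+\Lambda'\operatorname{tr}(H^{-1}\Pi_i)\ge\frac{2\gamma_i^2}{17}+(m-3h)\frac{\Lambda'}\Lambda .$$
Integrate over $[0,k]$ and compare with (11). The terms in $m$ cancel, leaving $\frac2{17}\sum_i\gamma_i^2\le5h\log\Lambda(k)$. ■

**Theorem 14** *Under Assumptions 1 and 2, if Algorithm 1 receives $k\ge1$ cuts, all central, then*
$$k\le\max\Big\{\log\frac1\varepsilon,\ \ 1216\,\frac{h\nu}{\varepsilon^2}\log\Big(1+\frac{19\nu}{\varepsilon^2}\Big)\Big\}.$$

**Proof.** We have $P_0=0$ and $1-\|y^*\|^2\ge\varepsilon$. By Lemma 12 and (10),
$$-\sum_{i=1}^k\log(5\gamma_i^2)\le P_k\le F_k(y^*)\le\log\frac1\varepsilon-k\log\frac{\varepsilon^2}\nu .$$
Suppose that $k\ge\log(1/\varepsilon)$. The arithmetic-geometric mean inequality and Lemma 13 give
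$$\frac{\varepsilon^2}\nu\le\frac{5e}k\sum_{i=1}^k\gamma_i^2\le\frac{608h}k\log\Big(1+\frac k{32h}\Big).$$
With $x=k/(32h)$ and $a=19\nu/\varepsilon^2$, this reads $x\le a\log(1+x)$. Since $\log(1+x)\le\sqrt x$, we get $x\le a^2$, and then $x\le2a\log(1+a)$. ■

### 5.2 The lifted method

**Lemma 15** *Under the hypotheses of Lemma 9, the number of cuts in Algorithm 2 satisfies*
$$k\le2325\,S,\qquad S=\sum_{j\ge0:\ 2^j\le8/\delta}\eta(2^{-j}).$$

**Proof.** Let $u_i$ be the value of $\psi_i(q,\rho)$ at the end of iteration $i$. Then $u_0=0$, attained at $(0,I)$. If iteration $i$ does not change $\rho$, Lemma 10 gives $u_i\ge u_{i-1}+1/7$.

Suppose instead that it passes through pairs $(q_0,\rho_0),\dots,(q_n,\rho_n)$ with $n\ge1$. Apply Lemma 11 to the first $i-1$ cuts, using the point $\hat y$ and the bound on $q_0$ from the end of iteration $i-1$. Since $\mathcal L_i\subseteq\mathcal L_{i-1}$, Lemma 9 yields
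$$u_i\ge\psi_{i-1}(q_n,\rho_n)\ge u_{i-1}-162\eta(\rho_0)-8\sum_{j=1}^n\eta(\rho_j)\ge u_{i-1}-170\sum_{j=1}^n\eta(\rho_j).$$

Each scale is entered at most once, and all scales are at least $\delta/8$. The total loss is thus at most $170S$. Since $\eta\ge1$, at most $S$ iterations change the scale. Finally, $(\hat y,\rho I)\in\mathcal L_k$ at the end of iteration $k$, and $\Theta(\rho I)\le0$. Hence
$$\frac{k-S}7-170S\le u_k\le\Psi(\hat y,\rho I)\le162S,\tag{12}$$
which gives the claim. ■

We can now prove the main result. Newton steps are counted in exact real arithmetic; the normal form requires one eigenvalue decomposition per cut.

**Theorem 16** *Under Assumptions 1 and 2, if Algorithm 2 receives $k\ge1$ cuts, all central, then*
$$k\le26000\,h\log\Big(1+\frac{64\nu}{h\varepsilon^2}\Big).$$
*With central cuts, the algorithm finds a point of $\mathcal F^*$ after a number of damped Newton steps that is polynomial in $m$ and $\log(2/\varepsilon)$.*

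**Proof.** By Lemma 6 and (10), we may apply Lemma 15 with $\eta(\rho)=4\min\{h,\rho^{-2}\}$ and $\delta=\varepsilon/\sqrt\nu$. For $x>0$,
$$\log\frac{1+x}{1+x/4}\ge\frac{3x}{4(1+x)}\ge\frac38\min\{1,x\}.$$
Take $x=4^j/h$ and sum over $j$. The left side telescopes, so $S\le11h\log(1+64/(h\delta^2))$. This proves the bound on $k$.

Call a quantity *moderate* if it is bounded above by a fixed polynomial in $m$ and $\log(2/\varepsilon)$. The numbers $k$ and $S$ are moderate, and $\varepsilon/8\le\rho\le1$. Every argument of a logarithm in $\Phi_k$ and $g_k$ is at most $4$. With (12), this shows that $-\min f_k$ and $-\min g_k$ are moderate. By (F2), it suffices to start Steps 1 and 3 at points with moderate function values.

By (10) and Lemma 9, the values $f_k(y^*,\varepsilon I/2)$ and $g_k(y^*,\varepsilon/2)$ are moderate. By (F2), so are the values at the approximate centers that we compute. Every term $-\log\det s_i$ is therefore moderate at these centers, with a bound independent of earlier iterates.

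Start Step 1 at $(\hat y,\rho I)$, where $\hat y$ comes from the preceding Step 3, or $\hat y=0$ if $k=0$. There $F_k$ is moderate, $t_i(\hat y)^2-\rho^2\ge3\rho^2$, and $\Psi\le162S$. So $f_k$ is moderate.

For Step 3, let $\beta$ be the least value of $\sigma_0-\|\bar\sigma\|$ over the slacks $s_0(y_k),\dots,s_{k-1}(y_k)$. Since $\sigma_0-\|\bar\sigma\|\ge\frac14\det s$ for these slacks, $\log(1/\beta)$ is moderate. Let $L=1+\max_{i\le k}\|D_i\|$, which is at most $3/\varepsilon$ by (10). Put $\alpha=\beta/(2L)$. At $y_k+\alpha b_k$, every old slack has $\sigma_0-\|\bar\sigma\|\ge\beta/2\ge\alpha$, and the new slack is $(\alpha;0)$. Thus $g_k(y_k+\alpha b_k,\alpha/2)$ is moderate. ■

The cut count extends to the case where $\mathcal F^*$ is described by an arbitrary family of second-order cone inequalities and the oracle returns any violated one.

**Corollary 17** *Under Assumptions 1 and 2, suppose that every cut, central or not, satisfies the hypotheses of Lemma 6(2) with the same $n$ and the same known $\omega$. Then Algorithm 2, using the vectors and projectors of that part, stops after*
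$$O\Big((n+1)\log\frac2\varepsilon+\frac1{\omega^2\varepsilon}\Big)$$
*cuts.*

**Proof.** Each $t_i$ is nonnegative on $\mathcal B(y^*,\varepsilon)$, so $t_i(y^*)\ge\varepsilon$. Apply Lemma 15 with $\delta=\varepsilon$ and $\eta(\rho)=n+2+1/(\omega^2\rho)$. ■

### 5.3 A matching lower bound

The construction adapts the nested boxes of [12] and the string-guessing argument of [4]. The additional task is to answer with copies of a prescribed cone. Test points may lie anywhere in $\mathbb R^m$.

**Theorem 18** *There is an absolute constant $c_0>0$ with the following property. Let $C=\{x:\|Dx\|\le b^Tx\}$ be a cone in normal form with flat dimension $h\ge2$ and opening $\nu$, and let $\varepsilon\le\sqrt\nu/28$. For every deterministic or randomized method, there are a ball $\mathcal F^*=\mathcal B(y^*,\varepsilon)\subseteq\mathcal B$ and an oracle such that, with probability at least $1/2$, each of the first*
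$$\Big\lfloor c_0\,h\log\Big(1+\frac\nu{h\varepsilon^2}\Big)\Big\rfloor$$
*test points $\bar y$ is rejected with a cut $\bar y+UC\supseteq\mathcal F^*$, where $U$ is orthogonal and may depend on $\bar y$.*

**Proof.** Put $\delta=\varepsilon/\sqrt\nu$ and
$$n=\min\Big\{\Big\lfloor\frac{h+98}{100}\Big\rfloor,\Big\lfloor\frac1{784\delta^2}\Big\rfloor\Big\},\qquad x_0=\frac1{784n\delta^2},\qquad L=n\big(1+\lfloor\log_{16}x_0\rfloor\big).$$
Then $n\ge1$, $x_0\ge1$, and $h\ge100n-98\ge n+1$.

*The hidden ball.* Let $Q_0\subset\mathbb R^n$ be the cube of side $1/\sqrt n$ centered at the origin. At step $\ell=1,\dots,L$, take the next coordinate in cyclic order. Obtain $Q_\ell$ from $Q_{\ell-1}$ by replacing the interval of that coordinate by its leftmost or rightmost quarter, according to a fair coin. The interval replaced is a longest edge of $Q_{\ell-1}$, and its length is
$$a_\ell=4^{-\lfloor(\ell-1)/n\rfloor}/\sqrt n\ge28\delta .$$
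Let $w^*$ be the center of $Q_L$ and $y^*=(w^*;0)$. Since $\|y^*\|\le1/2$, the ball $\mathcal F^*$ lies in $\mathcal B$.

*The oracle.* Let $\bar y=(w;u)$ with $w\in\mathbb R^n$. Say that a step *moves away from $w$* if the chosen quarter and the corresponding coordinate of $w$ lie on opposite sides of the midpoint of the interval. The midpoint itself counts as lying on the left. Let $\tau$ be the first such step, or $L+1$ if there is none. If $\tau=L+1$, the oracle accepts or returns a separating half-space, as appropriate.

Suppose that $\tau\le L$. The $\ell_\infty$-distance $\alpha_0$ from $w$ to $Q_\tau$ is at least $a_\tau/4\ge7\delta$. Let $e$ be the first signed coordinate vector that attains this distance and points from $w$ toward $Q_\tau$. Let $e'$ be a unit vector orthogonal to $\mathbb R^n\times\{0\}$ with $(0;-u)=\|u\|e'$. Choose an orthogonal matrix $U$ with $Ub=(e+e')/\sqrt2$ that maps the span of the first $n+1$ eigenvectors of $D$ onto $(\mathbb R^n\times\{0\})+\mathbb Re'$. These choices follow a fixed rule depending only on $\bar y$ and $Q_\tau$. The oracle returns $\bar y+UC$.

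*Validity of the cut.* Put $x=y^*-\bar y$ and $\alpha=e^Tx\ge\alpha_0$. Each coordinate of $w^*-w$ has modulus at most $\alpha_0+a_\tau\le5\alpha$. With $\phi=b^TU^Tx=(\alpha+\|u\|)/\sqrt2$, it follows that
$$\|x\|^2\le(25n-24)\alpha^2+\|u\|^2\le(50n-48)\phi^2 .$$
The vector $U^Tx$ lies in the span of the first $n+1\le h$ eigenvectors, and $d_h^2\le1/h$. Hence
$$\|DU^Tx\|^2\le\frac{\|x\|^2-\phi^2}h\le\frac{50n-49}h\,\phi^2\le\frac{\phi^2}2 .$$
Thus $\phi-\|DU^Tx\|\ge(1-1/\sqrt2)\,7\delta/\sqrt2>\sqrt2\,\delta$. For $\|v\|\le\varepsilon$ we have
$$\|Dv\|-b^Tv\le\varepsilon\sqrt{1+d_m^2}\le\sqrt2\,\delta .$$
So the cut contains $\mathcal F^*$. Also $\bar y\notin\mathcal F^*$, because $\|x\|\ge7\delta>\varepsilon$.

*Counting.* Fix the randomness of the method. Let $T_k$ be the largest value of $\tau$ among the first $k$ test points, with $T_0=0$. While $T_k\le L$, the oracle can be simulated by revealing only the first $T_k$ coins. These coins determine the next test point. Given the preceding coins, each later step moves away from that point with probability $1/2$. Hence $\mathbb E(T_{k+1}-T_k)\le2$, and
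$$\Pr(T_k>L)\le2k/L\le1/2\qquad\text{for }k\le L/4 .$$
By averaging, some fixed sequence of coins gives the same bound over the randomness of the method.

It remains to estimate $L$. If $n=\lfloor(h+98)/100\rfloor$, then $h/101\le n\le h$, and
$$L\ge\frac n3\log(1+x_0)\ge\frac h{303\cdot784}\log\Big(1+\frac1{h\delta^2}\Big).$$
Otherwise $L\ge n\ge1/(1568\delta^2)\ge\frac h{1568}\log(1+1/(h\delta^2))$. ■

Theorems 16 and 18 show that (3) is the optimal order for every cone with $h\ge2$ when $\varepsilon\le\sqrt\nu/28$. In particular, by (4), full-rank central cuts with $p\le m/2$ and opening bounded away from zero save at most a constant factor over linear cuts in the worst case. For $h=1$ the upper bound holds, but we do not claim that it is optimal.
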